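# Sharp First-order Approximation of Stationary MOMDPs at Corners and Unanimous Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive management, a decision maker controls a system whose dynamics is one of finitely many fixed models. The discounted problem is a stationary mixed observability Markov decision process (MOMDP). Péron et al. (2017) showed that a simple lower bound is tangent to the optimal value function at the corners of the belief space, under assumptions that restrict ties between actions and observations that rule out a model. They left the size of the error open. We remove both assumptions and pass from corners to all *unanimous* faces, those whose models share an optimal policy. At every belief in the relative interior of such a face, we identify the first-order term in all directions and give a power bound on the remainder. In the direction of any single model outside the face, we prove a sharp dichotomy. At distance $\varepsilon$, the remainder either has order $\varepsilon^s$ up to logarithmic factors, with an explicit $s>1$, or is smaller than every power of $\varepsilon$. The exponent on a face can exceed the exponents at all of its corners. We also give a polynomial-time lower bound that is tangent along every edge at every corner.

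## Introduction

Managers of ecological systems must often act before they know how the system responds. Adaptive management treats each action both as an intervention and as an experiment (Walters and Hilborn 1978). With finitely many candidate models, none of which changes over time, the best policy solves a stationary MOMDP, a problem that is PSPACE-complete in finite horizon (Chadès et al. 2012).

Péron et al. (2017) solve one Markov decision process (MDP) per model and evaluate each resulting policy on all models. This gives a lower bound $Init$ on the optimal value $V^*$. Their main theorems state that, under two assumptions, $V^*-Init=o(\varepsilon)$ at distance $\varepsilon$ from a corner. They ask how the error depends on $\varepsilon$, and suggest bounding a second derivative.

Related questions arise in other fields. In verification the model is called a multi-environment MDP, and Bordais and Raskin (2026) round beliefs to nearby faces using a Lipschitz bound, for parity objectives. In economics, power laws near certainty are known for particular learning problems with two hypotheses (Bolton and Harris 1999; Anderson and Smith 2010). In probability, Pan and Borovkov (2019) give the exact asymptotics for an uncontrolled random walk to hit a remote orthant, which is analogous to one model overtaking several others. We know of no earlier sharp rate for general stationary MOMDPs.

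We study every belief at which perfect information about the model has no value. These beliefs form the unanimous faces, which include all corners (Proposition 1). We build a polynomial-time lower bound with the correct slope along every edge at every corner (Proposition 2). Theorem 1 gives the first-order term at unanimous faces, with an error bound valid in all directions. Theorem 2, the main result, determines the exponent of the error towards each model outside the face. Neither theorem restricts ties, zero probabilities or the communication structure of the states. Corollary 1 replaces the two assumptions of Péron et al. by an exact criterion. We also show that their first theorem, as stated, needs an additional hypothesis.

Several of our tools are classical. The formula for the derivative, without a rate, is an instance of the theorem of Danskin (1967). We also use lexicographic MDPs (Wray, Zilberstein, and Mouaddib 2015), sets of models not yet excluded (van der Vegt, Jansen, and Junges 2023), likelihood-ratio martingales, and the method of types (Csiszár 1998). Min-max expressions in divergences go back to Chernoff (1959).

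The next section fixes notation. We then present the algorithm and the theorems, work out a small case study, and discuss what remains open. The Appendix proves Theorem 2.

## Mixed observability Markov decision process

A MOMDP (Ong et al. 2010) has an observed state $x\in X$, a hidden state $y\in Y$, actions $a\in A$ and observations $o\in O$, with all four sets finite. Its data are the transition probabilities $T_x$ and $T_y$, the observation probabilities $Z$, the rewards $r(x,y,a)$ and a discount factor $0<\gamma<1$. A belief $b$ is a probability vector on $Y$, and $e_y$ denotes the corner at $y$.

### Stationary MOMDPs

Throughout, the hidden state never changes, and we call it the *model*. After each action the manager sees an *outcome* $\omega=(x',o)$, whose probability in model $y$ is
$$P_y(\omega|x,a)=T_x(x,y,a,x')\,Z(a,x',y,o).$$

A policy $\sigma$ assigns an action to every finite history, and $\sigma_t$ is its continuation after time $t$. We write $P_y$ and $\mathbb E_y$ for probability and expectation in model $y$ under the policy being discussed. Let $\alpha^\sigma_x(y)$ be the expected discounted reward of $\sigma$ from $x$ in model $y$. Then
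$$V^*(x,b)=\max_\sigma\, b\cdot\alpha^\sigma_x .$$
The set of policies is compact in the product topology, and $\sigma\mapsto\alpha_x^\sigma$ is continuous. Randomized policies do not increase the maximum. Any two values differ by at most $H=(\max r-\min r)/(1-\gamma)$.

Let $V_y^*$ and $\pi_y^*$ be the optimal value and an optimal stationary policy when $y$ is known. The bound of Péron et al. is $Init(x,b)=\max_y b\cdot\alpha_{x,y}$, where $\alpha_{x,y}=\alpha_x^{\pi_y^*}$. Define the *gap* of an action and the *regret* of a policy by
$$\Delta_y(x,a)=V_y^*(x)-r(x,y,a)-\gamma\sum_\omega P_y(\omega|x,a)V_y^*(x'),\qquad L_y^\sigma(x)=V_y^*(x)-\alpha_x^\sigma(y).$$
Gaps are nonnegative. By telescoping, for every stopping time $\tau$ (with $\gamma^\infty=0$),
$$L_y^\sigma(x)=\mathbb E_y\sum_{t\ge0}\gamma^t\Delta_y(x_t,a_t)\ \ge\ \mathbb E_y\big[\gamma^\tau L_y^{\sigma_\tau}(x_\tau)\big].\tag{1}$$

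## Proposed approach

The first-order term at a face comes from optimizing over the policies that are optimal for every model of that face.

### Property of unanimous faces

For a pair $v=(x,S)$ with $S\subseteq Y$, let $\Sigma(v)$ be the set of policies with $L_y^\sigma(x)=0$ for all $y\in S$. We call $v$ *unanimous* if $\Sigma(v)\neq\emptyset$. This always holds when $|S|\le1$.

Let $A(v)$ be the set of first actions of policies in $\Sigma(v)$. Thus $A(x,\emptyset)=A$ and $A(x,\{y\})=\{a:\Delta_y(x,a)=0\}$. The *successor* of $v$ after action $a$ and outcome $\omega=(x',o)$ is
$$v'=\big(x',\{y\in S:P_y(\omega|x,a)>0\}\big).$$
For unanimous $(x,S)$, define
$$Tan_S(x,b)=\max_{\sigma\in\Sigma(x,S)}b\cdot\alpha_x^\sigma,\qquad U_z(x,S)=Tan_S(x,e_z).$$

**Proposition 1.** *Let $b_0$ have support $F$. The pair $(x,F)$ is unanimous if and only if $V^*(x,b_0)=\sum_y b_0(y)V_y^*(x)$. In that case, $\Sigma(x,F)$ consists of the policies that choose $a_t\in A(v_t)$ along every history, where $v_0=(x,F)$ and $v_{t+1}$ is the successor of $v_t$.*

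*Proof.* The first claim holds because regrets are nonnegative and the maximum defining $V^*$ is attained.

By (1), a policy lies in $\Sigma(x,S)$ exactly when its first action has zero gap for all $y\in S$ and each continuation lies in $\Sigma(v')$ for the corresponding successor. By induction, policies in $\Sigma(x,F)$ always choose from $A(v_t)$. Conversely, suppose a policy always does so. Under $P_y$ with $y\in F$, the model $y$ is never removed, so all gaps in (1) vanish. □

Hence $U_z$ is the optimal value of a finite MDP. Its states are the unanimous pairs, its actions at $v$ are $A(v)$, and its rewards and outcome probabilities are those of model $z$. An action that is optimal at $v$ in this MDP is called *$z$-neutral* at $v$.

### Algorithm

At a corner $e_y$, this MDP needs only the $2|X|$ states $X\times\{\{y\},\emptyset\}$. The extra bit records whether $y$ has been ruled out.

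**Algorithm 1** Calculation of $Init^+$

1. For each $y\in Y$, compute $V_y^*$, the gaps $\Delta_y$ and the vectors $\alpha_{x,y}$.
2. For each ordered pair $y\neq z$, solve the MDP defining $U_z$ on $X\times\{\{y\},\emptyset\}$. Let $\pi_{y,z}$ be an optimal stationary policy.
3. Evaluate $\pi_{y,z}$ from each $(x,\{y\})$ in every model, obtaining a vector $\alpha_{x,y,z}$.
4. Return $Init^+(x,b)=\max\{Init(x,b),\ \max_{y\ne z}b\cdot\alpha_{x,y,z}\}$.

### Theoretical results

**Proposition 2.** *Algorithm 1 runs in polynomial time, and $Init\le Init^+\le V^*$. On the edge from $e_y$ to $e_z$, the functions $Init^+(x,\cdot)$ and $Tan_{\{y\}}(x,\cdot)$ coincide near $e_y$.*

*Proof.* The algorithm solves $O(|Y|^2)$ MDPs and $O(|Y|^3)$ linear systems, each on at most $2|X|$ states. Every vector it produces is the value of a policy, which gives the inequalities.

By Proposition 1, $\alpha_{x,y,z}(y)=V_y^*(x)$ and $\alpha_{x,y,z}(z)=U_z(x,\{y\})$. So this vector gives $Tan_{\{y\}}$ on the edge. Each of the finitely many other vectors either comes from $\Sigma(x,\{y\})$, and so lies below $Tan_{\{y\}}$, or is strictly smaller at $e_y$. □

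Both theorems use the following fact.

**Lemma 1.** *There is $c>0$ with the following property. Let $v=(x,S)$, and let $\sigma$ have first action $a$ and satisfy $L^\sigma_y(x)<c$ for all $y\in S$. Then:*

*(i) $v$ is unanimous and $a\in A(v)$;*

*(ii) for every $z$, if $\alpha_x^\sigma(z)\ge U_z(v)$, then $a$ is $z$-neutral at $v$.*

*Proof.* Otherwise there is a sequence of counterexamples whose regrets on $S$ tend to zero. Pass to a subsequence along which $v$, $a$, $z$ and the violated claim are fixed and the policies converge. The limit lies in $\Sigma(v)$ and starts with $a$, so (i) holds. If the violated claim is (ii), the limit has value at least $U_z(v)$ in model $z$. It is then optimal in the MDP defining $U_z$, so $a$ is $z$-neutral, a contradiction. □

**Theorem 1.** *Let $(x,F)$ be unanimous, with $F\ne\emptyset$. Choose $\theta>0$ such that*
$$\gamma\sum_{\omega:\,P_y(\omega|\tilde x,a)>0}P_z(\omega|\tilde x,a)^{1+\theta}\,P_y(\omega|\tilde x,a)^{-\theta}\le1\tag{2}$$
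*whenever $y\in F$, $z\notin F$ and $\Delta_y(\tilde x,a)=0$. Every belief $b$ that is positive on $F$ and has mass $\varepsilon$ outside $F$ satisfies*
$$0\le V^*(x,b)-Tan_F(x,b)\le H\varepsilon\sum_{y\in F}\Big(\frac{H\varepsilon}{c\,b(y)}\Big)^{\theta}.\tag{3}$$
*Consequently, if $b_0$ has support $F$, $b$ is any belief and $d=b-b_0$, the one-sided directional derivative is*
$$\nabla_dV^*(x,b_0)=Tan_F(x,b)-V^*(x,b_0).\tag{4}$$

A suitable $\theta$ always exists, since the left side of (2) is at most $\gamma$ at $\theta=0$. The proof uses only part (i) of Lemma 1, for subsets of $F$. At a corner $e_y$ we may therefore take $c$ to be the smallest positive gap of model $y$, or any positive number if there is none. The bound is then fully explicit.

*Proof.* (a) Let $\sigma$ be optimal at $(x,b)$, and define $v_t=(x_t,S_t)$ as in Proposition 1. Let $\tau$ be the first time at which $a_t\notin A(v_t)$. If $\tau<\infty$, Lemma 1(i) gives a model $y\in S_\tau$ with $L_y^{\sigma_\tau}(x_\tau)\ge c$. Let $I_y$ be the event that $\tau<\infty$ and $y$ is the first such model in a fixed order. Put $u_y=\mathbb E_y[\gamma^\tau;I_y]$. By (1), $L_y^\sigma(x)\ge cu_y$.

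(b) Let $\bar\sigma$ follow $\sigma$ before $\tau$ and a policy of $\Sigma(v_\tau)$ from then on. Then $\bar\sigma\in\Sigma(x,F)$, and for $z\notin F$,
$$\alpha_x^\sigma(z)-\alpha_x^{\bar\sigma}(z)\le H\sum_{y\in F}\mathbb E_z[\gamma^\tau;I_y].$$

(c) Let $\lambda_t=P_z(h_t)/P_y(h_t)$, where $h_t$ is the history at time $t$. Under $P_y$, actions before $\tau$ have zero gap for $y$. By (2), the process $\gamma^t\lambda_t^{1+\theta}$ stopped at $\tau$ is a nonnegative supermartingale starting at 1. Histories $h_\tau$ in $I_y$ have positive probability under $P_y$. Hölder's inequality therefore gives
$$\mathbb E_z[\gamma^\tau;I_y]=\mathbb E_y[\gamma^\tau\lambda_\tau;I_y]\le\mathbb E_y[\gamma^\tau\lambda_\tau^{1+\theta};I_y]^{\frac1{1+\theta}}\,u_y^{\frac\theta{1+\theta}}\le u_y^{\frac\theta{1+\theta}}.$$

(d) Combining these steps,
$$0\le V^*(x,b)-Tan_F(x,b)\le b\cdot(\alpha_x^\sigma-\alpha_x^{\bar\sigma})\le\sum_{y\in F}\Big(H\varepsilon\,u_y^{\frac\theta{1+\theta}}-c\,b(y)u_y\Big).$$
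A summand is positive only if $u_y^{1/(1+\theta)}<H\varepsilon/(c\,b(y))$, which proves (3).

(e) All policies in $\Sigma(x,F)$ have value $V^*(x,b_0)$ at $b_0$. Hence $Tan_F(x,b_0+\eta d)=(1-\eta)V^*(x,b_0)+\eta\,Tan_F(x,b)$ for $0\le\eta\le1$. By (3), this differs from $V^*(x,b_0+\eta d)$ by $O(\eta^{1+\theta})$, which proves (4). □

The exponent $1+\theta$ need not be exact. It ignores which actions are worth using, which states can be revisited, and how many models must be overtaken. The following construction accounts for all three.

Fix a unanimous $(x,F)$ with $F\neq\emptyset$, and a model $z\notin F$. Form a directed multigraph on the unanimous pairs $(\tilde x,S)$ with $S\subseteq F$. It has two kinds of edges:

- A *step* $e=(v,a,\omega)$ leads from $v=(\tilde x,S)$ to its successor. It requires that $a$ be $z$-neutral at $v$ and that $P_z(\omega|\tilde x,a)>0$. We write $P_i(e)=P_i(\omega|\tilde x,a)$.
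- A *drop* of $y\in S$ leads from $(\tilde x,S)$ to $(\tilde x,S\setminus\{y\})$. It represents giving up optimality for $y$, and cannot decrease $U_z$. It is *profitable* if $U_z$ increases and *neutral* otherwise.

A *route* $\kappa$ is a walk from $(x,F)$ made of steps and neutral drops, followed by one profitable drop. Let $D(\kappa)$ be the set of models removed by its drops. The set $S$ is constant on each strongly connected component of the graph. A *circulation of $\kappa$* is a nonnegative vector $N$ on steps, with equal inflow and outflow at each vertex, supported inside the components that $\kappa$ visits before its last edge.

For any nonnegative vector $N$ on steps, put $N(v,a)=\sum_\omega N(v,a,\omega)$ and
$$C_i(N)=\sum_{e=(v,a,\omega)}N(e)\log\frac{N(e)}{\gamma\,P_i(e)\,N(v,a)}.\tag{5}$$
Terms with $N(e)=0$ are zero. For $i=z$ the sum covers all steps. For $i\in F$ it covers only the steps after which $i$ still belongs to $S$. Each $C_i$ is continuous and positively homogeneous. Nonnegativity of relative entropy gives $C_z(N)\ge\|N\|_1\log(1/\gamma)$. Define
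$$\rho=\max_\kappa\ \min_q\ \max\Big\{\sum_{y\in D(\kappa)}q_yC_y(N):\ N\text{ a circulation of }\kappa,\ C_z(N)\le1\Big\},\tag{6}$$
where $q$ ranges over probability vectors on $D(\kappa)$. Set $\rho=0$ if there is no route. A route enters (6) only through $D(\kappa)$ and its components, so the outer maximum is over finitely many cases. The other two extrema are over compact sets.

**Theorem 2.** *Let $(x,F)$ be unanimous, let $b_0$ have support $F$, and let $z\notin F$. Put*
$$f_z(\varepsilon)=V^*\big(x,(1-\varepsilon)b_0+\varepsilon e_z\big)-(1-\varepsilon)V^*(x,b_0)-\varepsilon\,U_z(x,F).$$
*There is $k>0$ such that the following holds for all sufficiently small $\varepsilon>0$.*

*(i) If $\rho>1$, then with $s=\rho/(\rho-1)$,*
$$\varepsilon^s\,(\log\tfrac1\varepsilon)^{-k}\le f_z(\varepsilon)\le\varepsilon^s\,(\log\tfrac1\varepsilon)^{k}.$$

*(ii) If $\rho\le1$, then $0\le f_z(\varepsilon)\le\exp(-\varepsilon^{-1/k})$. If moreover $|F|=1$, then $f_z(\varepsilon)=0$.*

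The full proof is in the Appendix. For $\rho>1$, it shows that a policy with small regret $L$ on $F$ gains at most about $L^{1/\rho}$ over $U_z(x,F)$ in model $z$, and constructs policies that gain this much. Maximizing $\varepsilon L^{1/\rho}-L$ then gives the exponent $s$.

By Proposition 2, when $F=\{y\}$ and $\varepsilon$ is small, $f_z(\varepsilon)$ is exactly the error of $Init^+$ along the edge. For $Init$ we obtain the following.

**Corollary 1.** *The linear function $b\mapsto b\cdot\alpha_{x,y}$ has the same directional derivatives as $V^*(x,\cdot)$ at $e_y$ if and only if*
$$\alpha_{x,y}(z)=U_z(x,\{y\})\quad\text{for all }z\ne y.\tag{7}$$
*This can be checked in polynomial time. If it holds, then for small $\varepsilon$, with $f_z$ defined for $F=\{y\}$,*
$$\max_{b:\,b(y)=1-\varepsilon}\big(V^*(x,b)-Init(x,b)\big)=\max_{z\ne y}f_z(\varepsilon).$$

*Proof.* Necessity is (4) with $b=e_z$. Under (7), $\alpha_{x,y}$ dominates the vector of every policy in $\Sigma(x,\{y\})$ in each coordinate. So $Tan_{\{y\}}(x,b)=b\cdot\alpha_{x,y}$, and (4) gives sufficiency. Algorithm 1 computes both sides of (7).

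As in Proposition 2, $Init(x,b)=b\cdot\alpha_{x,y}$ near $e_y$. The error is therefore convex there, and its maximum on the simplex $\{b(y)=1-\varepsilon\}$ is attained at a vertex. □

Assumption 1 of Péron et al. says that actions tied for optimality in model $y$ have identical effects in all models. We read this as covering observation probabilities too. Their Assumption 2 says that $\pi_y^*$ cannot produce an outcome that rules out $y$. Together they force every policy in $\Sigma(x,\{y\})$ to have the vector $\alpha_{x,y}$, so (7) holds. Corollary 1 thus contains their Theorem 2 and adds its sharp rate.

Their Theorem 1 asserts tangency along edges under Assumption 1 alone, and this can fail. Take one observed state, two models and two actions. Each action pays 1 in its own model and 0 in the other, and the first observation reveals the model. Assumption 1 holds, but
$$V^*(b)=\max_yb(y)+\frac{\gamma}{1-\gamma},\qquad Init(b)=\frac{\max_yb(y)}{1-\gamma}.$$
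The slopes at a corner are $-1$ and $-1/(1-\gamma)$. The extra bit of memory in Algorithm 1 corrects this.

## Case study: three hypotheses and one survey

A manager chooses each season between a standard treatment and an alternative. There is one observed state, and there are three models $y_1,y_2,z$. The instance is as follows:

- The standard treatment pays 1 under $y_1$ and $y_2$, and 0 under $z$. The alternative pays the reverse.
- A survey is the only observation. Whatever the action, it is positive with probability $1/4$ under $y_1$, $3/4$ under $y_2$ and $1/2$ under $z$.

The face $\{y_1,y_2\}$ is unanimous. We have $U_z(x,S)=0$ for each nonempty subset $S$ of this face, so only the drop of the last model is profitable. Each vertex with $S\ne\emptyset$ carries two loops, whose weights we write as $N=(N_+,N_-)$.

## Results

**Corners.** Take $F=\{y_1\}$; the case of $y_2$ is symmetric. Let $\theta>0$ solve $\gamma\,(2^\theta+(2/3)^\theta)=2$. Then $\nu=\gamma P_z^{1+\theta}P_{y_1}^{-\theta}$ is a probability vector, and (5) gives
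$$(1+\theta)C_z(N)-\theta C_{y_1}(N)=\|N\|_1\,\mathrm{KL}\big(N/\|N\|_1\,\big\|\,\nu\big)\ge0,$$
with equality at $N=\nu$. Thus $\rho=(1+\theta)/\theta$ and $s=1+\theta$.

As $\gamma$ varies, every $s>1$ occurs. If $y_2$ is deleted from the instance, this $\theta$ is the largest allowed by (2), so the exponent in Theorem 1 is attained. At $\gamma=3/4$ we get $s=2$. For $\gamma>3/4$ we get $s<2$, so no bound on the second derivative is possible, although Assumptions 1 and 2 both hold.

**The face.** Take $F=\{y_1,y_2\}$ and $\gamma=3/4$. For loops at $(x,F)$,
$$\tfrac12\big(C_{y_1}(N)+C_{y_2}(N)\big)=C_z(N)+\tfrac12\|N\|_1\log\tfrac43\le\tfrac32C_z(N).$$
For loops at a vertex with one model left, the same average is at most $C_z(N)$ by the corner calculation. Hence $\rho\le3/2$. Taking $N_+=N_-$ at $(x,F)$ gives $C_{y_1}=C_{y_2}=\frac32C_z$, so $\rho=3/2$. The exponent is therefore $s=3$ throughout the interior of the face, against $s=2$ at both corners.

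**The logarithmic factor.** Keep $\gamma=3/4$, and let $b_0$ be the midpoint of the face. Actions do not affect observations, so the myopic policy is optimal. With $W_t$ a simple symmetric random walk,
$$f_z(\varepsilon)=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\Big(\varepsilon-(1-\varepsilon)(3/4)^{t/2}\cosh\big(\tfrac{\log3}{2}W_t\big)\Big)_+\Big].$$
Define $t_0$ by $(3/4)^{t_0/2}=\varepsilon/(1-\varepsilon)$, so that $\gamma^{t_0}=\Theta(\varepsilon^2)$. A nonzero contribution requires $t>t_0$ and $|W_t|=O(t-t_0+1)$. This event has probability $O((t-t_0+1)/\sqrt{t_0})$, so the sum is $O(\varepsilon^3/\sqrt{t_0})$. One even $t\in[t_0+1,t_0+3]$ with $W_t=0$ gives a matching lower bound. Thus
$$f_z(\varepsilon)=\Theta\Big(\varepsilon^3\big/\sqrt{\log(1/\varepsilon)}\Big).$$
This confirms the exponent, and shows that Theorem 2(i) cannot be strengthened to $\Theta(\varepsilon^s)$. The square root is the same kind of correction as in Pan and Borovkov (2019).

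## Discussion

We have described the value function to first order wherever perfect information has no value. At a corner, (3) is an explicit certificate for replacing $V^*$ by its first-order term. That term can be computed in polynomial time along every edge, and in all directions under (7).

In other directions the first-order term can be as hard as the original problem. Add a model $y$ with zero rewards to any stationary MOMDP. Every policy is then optimal for $y$, so $Tan_{\{y\}}$ on the opposite face is the original value function.

Several questions remain. Theorem 2 concerns directions towards a single model. For mixed directions we prove the bound (3) and, at corners satisfying (7), the worst-case rate, but not the exponent of each direction. We do not determine the power of the logarithm, and we do not claim that (6) can be evaluated in polynomial time. The effect of $Init^+$ on solver running times has not been tested. Finally, all our results require a stationary hidden state.

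## Appendix: proof of Theorem 2

Implied constants may depend on the MOMDP and on $b_0$, but not on the policy, $n$ or $\varepsilon$. Write $\ell=\log(1/\varepsilon)$. For a policy $\sigma$, put
$$G=\alpha_x^\sigma(z)-U_z(x,F),\qquad L_y=L_y^\sigma(x),\qquad L=\max_{y\in F}L_y.$$
By Proposition 1,
$$f_z(\varepsilon)=\max_\sigma\Big(\varepsilon G-(1-\varepsilon)\sum_{y\in F}b_0(y)L_y\Big)\ge0.\tag{8}$$

We use one continuity estimate twice. If $n\ge2$ and $M,N$ are nonnegative vectors with entries $O(n)$, then
$$\|M-N\|_1=O(1)\quad\Longrightarrow\quad|C_i(M)-C_i(N)|=O(\log n),\tag{9}$$
provided that, at each vertex, $C_i$ counts either all or none of the outgoing steps used by $M$ and $N$. Indeed, $C_i$ is then a linear function plus a signed sum of terms $\varphi(N(e))$ and $\varphi(N(v,a))$, where $\varphi(t)=t\log t$. On $[0,O(n)]$, a bounded change in $t$ changes $\varphi(t)$ by $O(\log n)$. The proviso holds for $i\in D(\kappa)\cup\{z\}$ whenever the steps used belong to a route $\kappa$ or lie inside its components, because no such step removes a model of $D(\kappa)$.

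### Upper bound

**(a) From a policy to routes.** Run any policy $\sigma$ while moving a token that starts at $(x,F)$. At time $t$, with the token at $(x_t,S)$, apply these rules in order:

1. While some $y\in S$ has $L_y^{\sigma_t}(x_t)\ge c$, drop the first such $y$ and set $\tau_y=t$. If a drop is profitable, stop at once with *success*.
2. If $\alpha_{x_t}^{\sigma_t}(z)<U_z(x_t,S)$ for the remaining set $S$, stop with *failure*.
3. Otherwise $a_t$ is $z$-neutral by Lemma 1. Move the token to the successor given by the outcome.

Let $\tau$ be the time of stopping, possibly infinite, and put $\tau_y=\infty$ if $y$ is never dropped. These are stopping times. By (1),
$$L_y\ge c\,\mathbb E_y[\gamma^{\tau_y}].\tag{10}$$

Let $v_t$ be the position of the token on arrival at time $t$. All actions and drops before time $\tau$ are neutral. Hence
$$\sum_{j<t}\gamma^jr(x_j,z,a_j)+\gamma^tU_z(v_t),$$
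stopped at $\tau$, is a bounded martingale under $P_z$. It follows that
$$G=\mathbb E_z\big[\gamma^\tau\big(\alpha_{x_\tau}^{\sigma_\tau}(z)-U_z(v_\tau)\big)\big]\le H\,\mathbb E_z[\gamma^\tau;\text{success}],\tag{11}$$
since the difference inside the expectation is negative on failure. Every successful history of positive probability under $P_z$ traces a route.

**(b) Grouping by edge counts.** Fix an integer $n\ge2$. Group these successful histories with $\tau\le n$ according to how often each edge is used. There are $n^{O(1)}$ groups. Within one group $\mathcal E$, all routes have the same dropped set $D$, the same components and the same vector $M$ of step counts.

Let $q$ attain the minimum in (6) for these routes, and put $p=1/\max(\rho,1)$. By homogeneity, each of their circulations satisfies $p\sum_{y\in D}q_yC_y(N)\le C_z(N)$.

A route visits each component in one stretch. Delete its steps between components, and close each stretch by a shortest path inside its component. This gives a circulation $N$ with $\|M-N\|_1=O(1)$. By (9),
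$$C_z(M)\ge p\sum_{y\in D}q_yC_y(M)-O(\log n).\tag{12}$$

**(c) Change of measure.** Let $Q$ be the law of histories under $\sigma$ when, with the token at $v$ and action $a$ played, outcome $\omega$ has probability $M(v,a,\omega)/M(v,a)$. Use any distribution if the denominator is zero or the token has stopped. By (5), each $h\in\mathcal E$ satisfies
$$\gamma^\tau P_z(h)=Q(h)e^{-C_z(M)}.$$

For $y\in D$, the prefix $h'$ of $h$ ending at time $\tau_y$ consists exactly of the steps counted by $C_y$. So $\gamma^{\tau_y}P_y(h')=Q(h')e^{-C_y(M)}$. Distinct prefixes of this kind are disjoint events, and their union contains $\mathcal E$. By (10),
$$L_y\ge c\,Q(\mathcal E)\,e^{-C_y(M)}.$$
Since $Q(\mathcal E)\le Q(\mathcal E)^p$, inequality (12) yields
$$\mathbb E_z[\gamma^\tau;\mathcal E]=Q(\mathcal E)e^{-C_z(M)}\le n^{O(1)}\prod_{y\in D}\big(Q(\mathcal E)e^{-C_y(M)}\big)^{pq_y}\le n^{O(1)}L^p.$$
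Sum over the groups and use (11). There is a constant $k_0>0$ such that, for every policy and every $n\ge2$,
$$G\le n^{k_0}L^p+H\gamma^n.\tag{13}$$

**(d) Optimization.** Let $\mu=\frac12\min_{y\in F}b_0(y)$ and $\varepsilon\le\frac12$. By (8) and (13),
$$f_z(\varepsilon)\le\sup_{L\ge0}\big(\varepsilon n^{k_0}L^p-\mu L\big)+\varepsilon H\gamma^n.$$

If $\rho>1$, then $1/(1-p)=s$ and the supremum is $O((\varepsilon n^{k_0})^s)$. Taking $n=\lceil s\ell/\log(1/\gamma)\rceil$ gives the upper bound in (i).

If $\rho\le1$, then $p=1$. Take $n=\lfloor(\mu/\varepsilon)^{1/k_0}\rfloor$. The supremum is zero, which gives the bound in (ii) for any $k>k_0$.

**(e) Corners with $\rho\le1$.** Let $F=\{y\}$. A route then has only one drop, so $\tau_y=\tau$ on success. Each circulation of a route satisfies
$$\sum_eN(e)\log\frac{P_z(e)}{P_y(e)}=C_y(N)-C_z(N)\le0.$$
The left side is linear in $N$, and the step counts of any route are within bounded distance of such a circulation. So $P_z(h)/P_y(h)=O(1)$ on the successful histories that have positive probability under $P_z$. By (10) and (11), $G\le O(1)\,L_y$. Equation (8) gives $f_z(\varepsilon)=0$ for small $\varepsilon$.

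### Lower bound

Assume $\rho>1$. Let $\kappa$ attain the maximum in (6), and put $D=D(\kappa)$.

**(f) Choice of circulations.** Let $\Omega$ be the convex hull of the vectors $(C_y(N))_{y\in D}$, where $N$ ranges over circulations of $\kappa$ with $C_z(N)\le1$. This set is compact, and $\min_q\max_{w\in\Omega}q\cdot w=\rho$. By the minimax theorem, some $w\in\Omega$ has every coordinate at least $\rho$.

Write $w$ as a finite convex combination, and absorb the weights into the circulations by homogeneity. Then split each circulation among its components, over which every $C_i$ is additive. We obtain nonzero circulations $N_1,\dots,N_m$, each inside one component $K_j$ visited by $\kappa$, with
$$\sum_jC_z(N_j)\le1,\qquad\sum_jC_y(N_j)\ge\rho\quad(y\in D).\tag{14}$$

For real $n\ge2$, decompose $nN_j$ into boundedly many cycles and round their weights down. Add a fixed closed walk that uses every step inside $K_j$. The result is an integer circulation $M_j$, positive on all those steps, with $\|M_j-nN_j\|_1=O(1)$.

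**(g) The policy.** A randomized policy moves a token along $\kappa$, making its drops and playing the actions of its steps. On first entering a component, at a vertex $u$, it runs one *block* for each $j$ such that $K_j$ is that component, and then resumes $\kappa$.

Block $j$ lasts $\|M_j\|_1$ steps. At vertex $v$ it plays $a$ with probability $M_j(v,a)/M_j(v)$, where $M_j(v)=\sum_aM_j(v,a)$. The block succeeds if its step counts equal $M_j$, in which case the token is back at $u$.

The plan is abandoned as soon as one of the following occurs:

- a step of $\kappa$ has the wrong outcome;
- an outcome during block $j$ is not a step inside $K_j$;
- a block ends with the wrong counts.

The token always moves to the actual successor. After abandonment, or after the last drop, the policy follows an optimal policy of the MDP defining $U_z$ from the position of the token.

**(h) Probability of a block.** Let $i$ be $z$ or a model in the set $S$ of $K_j$. By (5),
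$$\gamma^{\|M_j\|_1}\,P_i(\text{block }j\text{ succeeds}\mid\text{it starts})=\beta_j\,e^{-C_i(M_j)},\qquad\beta_j=w_j\prod_{e=(v,a,\omega)}\Big(\frac{M_j(e)}{M_j(v)}\Big)^{M_j(e)}.$$
Here the product is over the steps inside $K_j$, and $w_j$ is the number of closed walks from $u$ with counts $M_j$. The number $\beta_j$ is the probability of an event for the Markov chain with edge probabilities $M_j(e)/M_j(v)$. So $\beta_j\le1$.

By the BEST theorem (van Aardenne-Ehrenfest and de Bruijn 1951), a connected directed multigraph in which each vertex has in-degree and out-degree $d(v)\ge1$ has at least $\prod_v(d(v)-1)!$ Eulerian circuits. Apply this with $M_j(e)$ copies of each step $e$, and then forget the labels of the copies. This gives
$$w_j\ge\frac{\prod_v(M_j(v)-1)!}{\prod_eM_j(e)!}.$$
Stirling's formula now yields $\beta_j\ge n^{-O(1)}$.

**(i) Gain and regrets.** Let $g>0$ be the increase of $U_z$ at the last drop of $\kappa$. Let $\tau$ be the time of that drop, and $\tau_y$ the time at which $y$ is dropped, each infinite if the drop never happens.

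All other drops and all actions are neutral. The martingale in (a) therefore gives $G=g\,\mathbb E_z[\gamma^\tau]$. The fixed steps of $\kappa$ contribute a positive constant factor to this expectation. By (h), (9) and (14),
$$G\ge n^{-O(1)}\exp\Big(-\sum_jC_z(M_j)\Big)\ge n^{-O(1)}e^{-n}.$$

Under $P_y$, with $y\in F$, the token keeps $y$ until it is dropped, and until then every action has zero gap for $y$. So $L_y\le H\,\mathbb E_y[\gamma^{\tau_y}]$, and $L_y=0$ for $y\notin D$. A model $y\in D$ is dropped only after all blocks whose set $S$ contains $y$ have succeeded. The other blocks have $C_y(M_j)=0$. By (h), (9) and (14) again,
$$L_y\le H\exp\Big(-\sum_jC_y(M_j)\Big)\le n^{O(1)}e^{-\rho n}.$$

**(j) Conclusion.** Randomized policies do not exceed the maximum in (8). So for some constant $k_1>0$ and all $n\ge2$,
$$f_z(\varepsilon)\ge\varepsilon\,n^{-k_1}e^{-n}-n^{k_1}e^{-\rho n}.$$
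Take $n=\big(\ell+(2k_1+1)\log\ell\big)/(\rho-1)$. The ratio of the second term to the first is $n^{2k_1}\ell^{-2k_1-1}$, which tends to zero. The first term is at least $\varepsilon^{1+1/(\rho-1)}\ell^{-O(1)}=\varepsilon^s\ell^{-O(1)}$. This is the lower bound in part (i) of Theorem 2. □
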